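# CHOOSING THE DIVERGENCE IN GAUSSIAN RANDOM SEARCH: AN INTEGRAL TEST FOR SMOOTH GAUSSIAN PROCESS OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks which $\phi$-divergence should be used to project the sampling distribution of Gaussian process-based search onto a single spherical Gaussian. The objective is drawn from a known Gaussian process with Hölder continuous second derivatives, its maximizer is unique, interior and nondegenerate, and the noise is Gaussian with known variance. We first prove global convergence without a variance floor or forced exploration. We then show that, under a regularity condition on $\phi$, regret $n^{1/2+o(1)}$ is guaranteed on all such problems if and only if $\int^\infty d\tau/(\phi(\tau)\ln\tau)=\infty$. The Hellinger distance passes this test. It gives regret $O_p(n^{1/2})$ and error $O_p(n^{-1/2})$ in every fixed dimension. The Kullback-Leibler divergence fails the test, and on a two-peak objective its regret is $n^{1-o(1)}$ along a subsequence.

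## 1 INTRODUCTION

Model-based random search is a standard tool for continuous optimization-via-simulation (COvS) problems. At each iteration, it builds a distribution that describes where the search effort should go, and replaces it by the closest member of a family that is easy to sample. Closeness is usually measured by the Kullback-Leibler (KL) divergence, as in the cross-entropy method (Rubinstein and Kroese 2004) and model reference adaptive search (Hu et al. 2007).

The Gaussian process-based search (GPS) of Sun et al. (2014) balances exploitation and exploration by sampling solutions in proportion to their probability of improvement. On a continuous region this distribution is hard to sample. Sun et al. (2018) therefore projected it onto mixtures of spherical Gaussians, choosing mixtures because the objective may be multimodal. They used the KL divergence with a variance floor, gave a global convergence result, and left other $\phi$-divergences (Pardo 2006) for future study. Whether a projection keeps the balance of GPS is a question about rates, since uniform sampling also converges globally.

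The best published rate we know of for GPS-type algorithms is the error bound $\tilde O_p(n^{-1/(d+2)})$ of Wang et al. (2025), for $n$ simulations in dimension $d$. It covers Gaussian process objectives with continuously differentiable paths and sampling densities that are bounded below. Faster rates are known in Bayesian optimization for smoother priors. In one dimension, Scarlett (2018) proved regret bounds $\Omega(\sqrt n)$ and $O(\sqrt{n\ln n})$. In any dimension, Iwazaki (2025) and Takeno and Iwazaki (2026) obtained $\tilde O(\sqrt n)$ for upper confidence bounds and Thompson sampling. These algorithms involve no projection. We borrow their idea of bounding the information gain on shrinking neighborhoods of the maximizer.

It is well known that some divergences cover all the mass of a target while others select a mode (Minka 2005). Phan et al. (2019) showed that a small divergence error can give Thompson sampling linear regret. Guilmeau et al. (2024) related a decrease in divergence to one-step improvement. Steinberg et al. (2024) analyzed a variational approximation to a probability-of-improvement distribution on a finite space, assuming that the family contains the target. None of these works determines how the rate depends on the divergence when the family cannot represent the target.

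In this paper, we determine this dependence for a single spherical Gaussian. We assume a correctly specified smooth Gaussian process model, Gaussian noise of known variance and, for the rates, a unique nondegenerate interior maximizer. The main results are as follows:

- For regular $\phi$ (Assumption 2), normalized by $\phi(0)=\phi(1)=0$, regret $n^{1/2+o(1)}$ is guaranteed on all such problems if and only if
$$\int^\infty\frac{d\tau}{\phi(\tau)\ln\tau}=\infty.\tag{1}$$
Otherwise the regret on a two-peak problem is $n^{1-o(1)}$ along a subsequence.
- The Hellinger, total variation and Jensen-Shannon divergences pass the test. The KL and $\chi^2$ divergences fail it. A regular $\phi$ growing like $\tau(\ln\ln\tau)^q$ passes exactly when $q\le1$.
- With the Hellinger distance, the regret is $O_p(\sqrt n)$ and the error is $O_p(n^{-1/2})$, with no logarithmic factor. One Gaussian therefore reaches the canonical Monte Carlo rate, however many local optima there are. A Monte Carlo version of the projection loses only logarithmic factors.

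The paper proceeds as follows. In §2, we describe the algorithm. In §3, we prove its convergence and its rates. In §4, we analyze the two-peak problem and complete the test. Conclusions are given in §5.

## 2 PROJECTED GPS FOR COVS PROBLEMS

We seek $h^*=\max_{x\in\Theta}h(x)$, where $\Theta\subset\Re^d$ is compact with diameter $\Delta$ and a simulation at $x$ returns $h(x)$ plus noise. The objective is modeled by a Gaussian process. Let $\mathscr F_n$ be the history after simulations at $x_1,\dots,x_n$. Let $\mu_n$ and $s_n$ be the posterior mean and standard deviation of $h$. We use the exact posterior in place of the fast approximation of Sun et al. (2014).

Let $\hat x_n$ maximize $\mu_n$ over $\Theta$, and let $\hat h_n=\mu_n(\hat x_n)$. The GPS density $f_n$ is defined by
$$z_n(x)=\frac{\hat h_n-\mu_n(x)}{s_n(x)},\qquad p_n(x)=\Phi(-z_n(x)),\qquad Z_n=\int_\Theta p_n,\qquad f_n=\frac{p_n}{Z_n},$$
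where $\Phi$ is the standard normal distribution function and $p_n=0$ outside $\Theta$. The *error* and the *regret* are
$$\mathcal E_n=|\hat h_n-h^*|+h^*-h(\hat x_n),\qquad R_n=\sum_{t=1}^n\big(h^*-h(x_t)\big).$$

### 2.1 Projection by a $\phi$-Divergence

Let $\phi$ be convex and not affine, with $\phi(1)=0$. Because $f_n$ vanishes outside $\Theta$, its divergence from a Gaussian is finite only if $\phi(0):=\phi(0+)$ is finite, which we assume. Adding a multiple of $\tau-1$ to $\phi(\tau)$ does not change the divergence, so we take $\phi(0)=0$. Then
$$D_\phi(f\|g)=\int g\,\phi(f/g)=\int_\Theta f\,\psi\Big(\ln\frac fg\Big),\qquad\psi(u)=e^{-u}\phi(e^u).$$

By convexity, $\phi$ is bounded below, $\psi$ is nondecreasing, $\psi(0)=0$, and $\psi(u)>0$ for large $u$. Also $\phi'(\tau)\ge\phi(\tau)/(\tau-1)$ for $\tau>1$, with one-sided derivatives if necessary. Hence
$$\psi'(u)\ge e^{-u}\psi(u),\qquad u>0,\tag{2}$$
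and $\psi(u)<\psi(\infty)$ for every finite $u$. Write $f(A)=\int_Af$. Jensen's inequality gives
$$D_\phi(f\|g)\ge f(A)\,\psi\Big(\ln\frac{f(A)}{g(A)}\Big)+f(A^c)\,\psi\Big(\ln\frac{f(A^c)}{g(A^c)}\Big),\tag{3}$$
and each term on the right is at least $\min\phi$.

**Lemma 1** Let $f\le M$ be a density on $\Theta$. Among all Gaussians $g=\mathcal N(m,r^2\mathbf I)$, the divergence $D_\phi(f\|g)$ has a minimizer with $m$ in the convex hull of $\Theta$ and $r\le\Delta$. For such minimizers, $r$ has a positive lower bound depending only on $M$, $\Theta$ and $\phi$.

*Proof.* Projecting $m$ onto the convex hull and then replacing $r$ by $\min(r,\Delta)$ does not decrease $g$ on $\Theta$, so it does not increase the divergence. The choice $r=\Delta$ has a bounded ratio $f/g$, so its divergence is at most a constant smaller than $\psi(\infty)$. By (3) with $A$ the ball $B(m,\sqrt r)$, the divergence tends to $\psi(\infty)$ as $r\to0$, uniformly in $m$ and $f$. Continuity in $(m,r)$ completes the proof. □

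### 2.2 Algorithm Description

**Projected GPS Algorithm ($\phi$-GPS)**

**Step 0.** Set $n=0$.

**Step 1.** Construct $f_n$ from $\mathscr F_n$. Let $g_n=\mathcal N(m_n,r_n^2\mathbf I)$ minimize $D_\phi(f_n\|g)$ as in Lemma 1, breaking ties by any measurable rule.

**Step 2.** Draw $X_{n+1}=m_n+r_nN_{n+1}$, where $N_{n+1}$ is an independent standard normal vector. Let $x_{n+1}$ be a nearest point of $\Theta$ to $X_{n+1}$.

**Step 3.** Simulate once at $x_{n+1}$, set $n=n+1$, update $\hat x_n$ and $\hat h_n$, and return to Step 1.

## 3 CONVERGENCE

### 3.1 Global Convergence

We make the following assumption on the problem.

**Assumption 1** There is $c>0$ such that $B(x,r)\cap\Theta$ has volume at least $cr^d$ for all $x\in\Theta$ and $r\le1$. The objective $h$ is a Gaussian process with known mean and covariance on a closed ball containing $\Theta$. Its paths belong to the Hölder space $C^{2,\alpha}$ for some $\alpha\in(0,1]$, and its variance is positive on $\Theta$. Given $h$, the history and the sampled solution $x$, the noise is centered normal with known variance $\sigma^2(x)\in[\underline\sigma^2,\bar\sigma^2]\subset(0,\infty)$.

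This covers finite unions of convex bodies, with the squared exponential covariance or a Matérn covariance of smoothness above 2.

Throughout, $L=\ln n$ and inequalities involving $n$ are meant for large $n$. Positive constants $c$ and $C$ may depend on the sample path, while $\beta$ denotes a nonrandom exponent. All three may change from line to line.

For a linear functional $\ell$ of $h$, let $\mathrm{sd}_n(\ell)$ be given by the posterior covariance formula at the realized design. We use three standard facts.

First, $\mathrm{sd}_n$ is a seminorm and is nonincreasing in $n$. By Fernique's theorem $\mathrm E\|h\|^2_{C^{2,\alpha}}<\infty$, so $\mathrm{sd}_n(\ell)\le C\|\ell\|$. By Doob's inequality, $\sup_n\|\mu_n\|_{C^{2,\alpha}}<\infty$ with probability one (w.p.1). Thus Lipschitz and Taylor remainder bounds hold for both posterior means and standard deviations, uniformly in $n$.

Second, in coordinates where the prior is standard normal, $n$ observations add an operator of trace at most $Cn$ to the precision. Hence $s_n\ge cn^{-1/2}$ on $\Theta$.

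Third, for events $A_t\in\mathscr F_{t+1}$,
$$P\Big\{\sum_{t<n}P(A_t|\mathscr F_t)>2\sum_{t<n}1_{A_t}+L^2\Big\}\le e^{-L^2/2},\tag{4}$$
because $\exp\sum_t\big(\frac12P(A_t|\mathscr F_t)-1_{A_t}\big)$ is a supermartingale.

The next lemma combines the information gain argument of Srinivas et al. (2010) with a partition (Janz et al. 2020) and a low-rank approximation (Vakili et al. 2021).

**Lemma 2** Let $B$ be a ball of radius $\rho$ and let $0<\varepsilon\le1$. The number of $t$ with $x_{t+1}\in B$ and $s_t(x_{t+1})\ge\varepsilon$ is at most $C(1+\rho^2/\varepsilon)^{d/2}\varepsilon^{-2}\ln(2/\varepsilon)$.

*Proof.* Cover $B$ by $C(1+\rho^2/\varepsilon)^{d/2}$ cells of diameter $\theta\sqrt\varepsilon$, where $\theta$ is a small constant. Suppose that $J$ of the counted points lie in one cell, and let $\Sigma$ be their prior covariance matrix. Discarding observations and increasing the noise can only increase posterior variances. The chain rule for determinants therefore gives
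$$J\ln(1+\varepsilon^2/\bar\sigma^2)\le\ln\det(\mathbf I+\Sigma/\bar\sigma^2).$$
Split $h$ on the cell into an affine Taylor polynomial and a remainder. Then $\Sigma\preceq\Sigma_1+\Sigma_2$, where $\Sigma_1$ has rank at most $d+1$ and trace at most $CJ$, and $\Sigma_2$ has trace at most $CJ\theta^4\varepsilon^2$. The right side above is at most $(d+1)\ln(1+CJ)+CJ\theta^4\varepsilon^2$. For small $\theta$, this gives $J\le C\varepsilon^{-2}\ln(2/\varepsilon)$. □

**Theorem 1** Suppose that Assumption 1 holds. For every $\phi$ of §2.1, $\mu_n\to h$ uniformly on $\Theta$ and $\mathcal E_n\to0$ w.p.1.

*Proof.* The functions $s_n$ decrease to a Lipschitz limit. Suppose that the limit is not identically zero on $\Theta$. Then $s_n\ge\varepsilon>0$ for all $n$ on a set of positive volume. Since $\mu_n$ is bounded, $Z_n\ge c$ and $f_n\le C$. By Lemma 1, $g_n\ge c$ on $\Theta$. The conditional Borel-Cantelli lemma gives $s_n(x_{n+1})\ge\varepsilon$ infinitely often, contrary to Lemma 2.

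Thus $\mathrm E(h(x)-\mu_n(x))^2=\mathrm E\,s_n(x)^2\to0$ for $x\in\Theta$. Martingale convergence and equicontinuity finish the proof. □

### 3.2 The Two Scales of the GPS Density

Let $\mathcal M$ be the event that $h$ has a unique maximizer $x^*$ on $\Theta$, that $x^*$ is an interior point, and that $\nabla^2h(x^*)$ is negative definite. For the rest of §3, we work on $\mathcal M$.

By Theorem 1 and the uniform $C^{2,\alpha}$ bound, $\mu_n\to h$ in $C^2$ near $x^*$. Therefore $\hat x_n\to x^*$, $\nabla\mu_n(\hat x_n)=0$, both $h$ and $\mu_n$ are strongly concave on a fixed ball around $x^*$, and
$$c|x-\hat x_n|^2\le\hat h_n-\mu_n(x)\le C|x-\hat x_n|^2,\qquad x\in\Theta.\tag{5}$$
Define the local scale
$$a_n=\max\Big\{s_n(\hat x_n)^{1/2},\ \max_{|w|=1}\mathrm{sd}_n\big(w^T\nabla h(\hat x_n)\big)\Big\},$$
so that $cn^{-1/4}\le a_n\le C$. The next lemma shows that $f_n$ consists of a core at this scale and a part that is spread out.

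**Lemma 3** W.p.1 on $\mathcal M$, the following hold for large $n$.

(a) $p_n\ge c$ on a ball of radius $ca_n$ inside $B(\hat x_n,a_n)$. In particular, $f_n\le Ca_n^{-d}\le Cn^{d/4}$.

(b) $f_n(x)\le L^\beta$ whenever $|x-\hat x_n|\ge L^4a_n$.

*Proof.* We drop the index $n$.

(a) The function $S(y)=\mathrm{sd}(h(\hat x)+y^T\nabla h(\hat x))$ is $a$-Lipschitz. Fix a small $\theta>0$. Either $S(0)=a^2$, or $S(\theta aw)+S(-\theta aw)\ge2\theta a^2$ for a unit vector $w$. So $S(y_0)\ge\theta a^2$ for some $|y_0|\le\theta a$. If $|y-y_0|\le\theta a/2$, then $\hat x+y\in\Theta$ and
$$s(\hat x+y)\ge\theta a^2/2-C\theta^2a^2\ge\theta a^2/4.$$
By (5), $z$ is bounded on this ball.

(b) Write $x=\hat x+y$. If $z(x)>L$, then $f(x)\le Cn^{d/4}e^{-L^2/2}\le1$. Suppose that $z(x)\le L$, and put
$$\ell_y=\frac{h(\hat x+y)-\hat h}{|y|^2}.$$
By (5), its posterior mean lies in $[-C,-c]$, so $\mathrm{sd}(\ell_y)\ge c/L$. Call two quantities *close* if their difference has posterior mean and standard deviation $O(L^{-4})$. If $\ell_{y'}$ is close to $\ell_y$, the values of $z$ at the two points differ by $O(L^{-2})$. Since the derivative of $\ln\Phi(-z)$ is $O(1+z)$, we get $f(\hat x+y')\ge f(x)/2$. It suffices to find a feasible set of such $y'$ with volume at least $L^{-\beta}$.

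Let $\delta=L^{-4/\alpha}$. If $|y|>\delta$, take all feasible $y'$ with $|y'-y|\le\delta^3L^{-4}$. If $|y|\le\delta$, put $w=y/|y|$ and expand
$$\ell_y=\frac{h(\hat x)-\hat h}{|y|^2}+\frac{w^T\nabla h(\hat x)}{|y|}+\frac12w^T\nabla^2h(\hat x)w+\text{remainder}.$$
The first two terms have mean zero and standard deviation at most $L^{-4}$. The remainder has mean and standard deviation $O(\delta^\alpha)$. So $\ell_y$ is close to $\frac12w^T\nabla^2h(\hat x)w$. The same holds for $\ell_{y'}$ on the set
$$\big\{y':\ \delta\le|y'|\le2\delta,\ \big|y'/|y'|-w\big|\le L^{-4}\big\},\tag{6}$$
which has the required volume. □

### 3.3 Rate of Convergence

Define the overlap $\mathrm{ov}(f,g)=\int\min(f,g)$. We first show that even a small overlap with the GPS density gives a good rate.

**Proposition 1** Let $\omega_n\in[1/n,1]$ be nonrandom and nonincreasing, and let $Q=L/\omega_n$. W.p.1, if $\mathcal M$ occurs and $\mathrm{ov}(f_n,g_n)\ge\omega_n$ for all large $n$, then $\mathcal E_n\le Q^\beta n^{-1/2}$ and $R_n\le Q^\beta n^{1/2}$ for all large $n$. Here $\beta$ depends only on $d$.

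*Proof.* Gaussian tail bounds and the Borel-Cantelli lemma give, for large $n$ and all $t\le n$,
$$|h(\hat x_t)-\mu_n(\hat x_t)|\le La_t^2,\qquad|\nabla h(\hat x_t)-\nabla\mu_n(\hat x_t)|\le La_t,\qquad|N_{t+1}|\le L.\tag{7}$$
Let $n/2\le t<n$ and $\rho_t=a_t+r_t+|m_t-\hat x_t|$. By (7) at time $t$ and strong concavity, $|\hat x_t-x^*|\le CLa_t$. Since $|x_{t+1}-x^*|\le2|X_{t+1}-x^*|$,
$$h^*-h(x_{t+1})\le CL^2\rho_t^2.\tag{8}$$

Consider the measure with density $\min(f_t,g_t)$, whose mass is at least $\omega_n$. It gives mass $o(1/n)$ to $\{z_t>L\}$ and to $\{|x-m_t|>Lr_t\}$. It also gives mass $o(\omega_n)$ to $B(\hat x_t,\rho_tQ^{-2})$. Indeed, if $\max(a_t,r_t)\ge\rho_t/(4L)$, its density is at most $C(L/\rho_t)^d$ by Lemma 3(a), and the ball has mass at most $CL/Q^2$. Otherwise the ball lies inside $\{|x-m_t|>Lr_t\}$.

Hence, with conditional probability at least $\omega_n/2$, the draw is feasible and avoids all three sets. In that case, (5) gives
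$$|x_{t+1}-\hat x_t|\le L\rho_t,\qquad s_t(x_{t+1})\ge\rho_t^2Q^{-6}.\tag{9}$$

Let $\rho\in[1/n,L]$ be a power of 2, and consider the iterations with $\rho\le\rho_t<2\rho$. Those satisfying (9) have $x_{t+1}\in B(x^*,CL\rho)$. Lemma 2 with $\varepsilon=\rho^2Q^{-6}$ bounds their number by $Q^\beta\rho^{-4}$. Apply (4) to the events that $\rho\le\rho_t<2\rho$ and (9) holds. The failure probabilities are summable over $n$ and $\rho$, so
$$\#\{t\in[n/2,n):\ \rho\le\rho_t<2\rho\}\le Q^\beta\rho^{-4}.\tag{10}$$

It follows that
$$\sum_{n/2\le t<n}\rho_t^2\le\sum_\rho4\rho^2\min(n,Q^\beta\rho^{-4})\le Q^\beta\sqrt n.$$
The regret bound follows from (8) by summing over dyadic blocks of time.

Moreover, some $t\in[n/2,n)$ has $a_t^2\le Q^\beta n^{-1/2}$. By (7), both $\nabla h$ and $\nabla\mu_n$ are $O(La_t)$ at $\hat x_t$. Thus $x^*$ and $\hat x_n$ lie within $CLa_t$ of $\hat x_t$. Then (5) and the first bound in (7) give $\mathcal E_n\le CL^2a_t^2$. □

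It remains to decide which divergences produce enough overlap. Put $\kappa(u)=u\psi'(u)$. We call $\phi$ *regular* if it satisfies the following assumption.

**Assumption 2** For large $u$, $\psi$ is continuously differentiable and both $\psi'$ and $\kappa$ are monotone. In addition, one of the following holds.

(a) $u\psi(u)/\psi(e^u)\to\infty$, and $|\phi(\tau)|=O(\tau^\gamma)$ as $\tau\to0$ for some $\gamma\in(0,1)$.

(b) $u\psi(u^2)/\psi(e^u)\to0$, $|\phi(\tau)|=O(\tau\ln(1/\tau))$ as $\tau\to0$, and $\phi$ grows at most polynomially.

The integral in (1) equals $\int^\infty du/(u\psi(u))$, and
$$\int_{e^{u_1}}^{e^{u_2}}\frac{du}{u\psi(u)}=\int_{u_1}^{u_2}\frac{u\psi(u)}{\psi(e^u)}\,\frac{du}{u\psi(u)}.$$
So its pieces between successive iterates of the exponential grow geometrically in case (a) and shrink geometrically in case (b). For regular $\phi$, (1) therefore holds exactly in case (a). This comparison is Ermakov's convergence test (Knopp 1951).

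The total variation and Jensen-Shannon divergences are in case (a). The power divergences $\phi(\tau)=(\tau^q-\tau)/(q-1)$ are in case (a) for $0<q<1$ and in case (b) for $q\ge1$. They include Hellinger ($q=1/2$), KL (the limit $q=1$) and $\chi^2$ ($q=2$).

The two limit conditions also leave no gap on the logarithmic scale. If $\psi(u)=(\ln u)^{q_1}(\ln\ln u)^{q_2}\cdots$ for large $u$, with finitely many factors, both ratios have order $u^{1-q_1}(\ln u)^{q_1-q_2}\cdots$. These exponents sum to one, so the limit is $0$ or $\infty$.

**Theorem 2** Suppose that Assumptions 1 and 2 and condition (1) hold. Then, w.p.1 on $\mathcal M$,
$$\mathcal E_n\le n^{-1/2+o(1)},\qquad R_n\le n^{1/2+o(1)}.$$
If also $\psi(\infty)<\infty$ and $\psi(\infty)-\psi(u)=O(e^{-\gamma u})$ for some $\gamma>0$, the factors $n^{o(1)}$ can be replaced by $L^\beta$. This applies to the Hellinger, total variation and Jensen-Shannon divergences.

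*Proof.* Drop the index $n$. Split $\Theta$ into $I=\Theta\cap B(\hat x,L^4a)$ and $O=\Theta\setminus I$. Consider the two competitors
$$g^I=\mathcal N\big(\hat x,\min(L^4a,\Delta)^2\mathbf I\big),\qquad g^O=\mathcal N(\hat x,\Delta^2\mathbf I).$$
By Lemma 3, for a suitable $v=\beta\ln L$,
$$\ln\frac f{g^I}\le\begin{cases}v&\text{on }I,\\ n&\text{on }O,\end{cases}\qquad\quad\ln\frac f{g^O}\le\begin{cases}dL&\text{on }I,\\ v&\text{on }O.\end{cases}\tag{11}$$
In particular, one of them has overlap at least $e^{-v}/2$ with $f$.

We begin with the last assertion. The function $\Gamma(\tau)=\psi(\infty)\tau-\phi(\tau)$ is concave and nonnegative. After decreasing $\gamma$ if necessary,
$$\psi(\infty)\min(1,\tau)\le\Gamma(\tau)\le C\min(1,\tau)^\gamma\max(1,\tau)^{1-\gamma}.$$
Since $\psi(\infty)-D_\phi(f\|g)=\int g\,\Gamma(f/g)$, Hölder's inequality places this quantity between $c\,\mathrm{ov}(f,g)$ and $C\,\mathrm{ov}(f,g)^\gamma$. The minimizer therefore has overlap at least $L^{-\beta}$, and Proposition 1 applies.

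For the general assertion, fix $0<\varepsilon<1/3$. By Proposition 1, it suffices to show that the minimizer $g=\mathcal N(m,r^2\mathbf I)$ has overlap at least $n^{-3\varepsilon}$ for large $n$. Suppose that it does not.

If $\psi'$ were eventually nondecreasing, then $\psi(e^u)/\psi(u)\ge ce^u/u$, contrary to case (a). So $\psi$ is eventually concave, and
$$\psi(n)=o(L\psi(L))=O(L^2).\tag{12}$$
Put $u(x)=\ln(f(x)/g(x))$, $U=\varepsilon L$ and $E=\{u\le2U\}$. Then $f(E)\le e^{2U}\mathrm{ov}(f,g)\le n^{-\varepsilon}$. Since $\phi(\tau)\ge-C\tau^\gamma$, the set $E$ contributes at least $-Cf(E)^\gamma$ to $D_\phi(f\|g)$. By optimality and (12), every spherical Gaussian whose log-ratio $\tilde u$ is at most $n$ on $E$ satisfies
$$\int_{\Theta\setminus E}f\,[\psi(u)-\psi(\tilde u)]\le\delta,\qquad\delta=n^{-\gamma\varepsilon/2}.\tag{13}$$

Apply (13) first to $\mathcal N(m,4r^2\mathbf I)$. Its log-ratio is at most $u+d$ everywhere, so $\psi(u)-\psi(\tilde u)\ge-d\psi'(U)$ on $I\setminus E$. On $O\setminus E$ we have $\ln(fr^d)\le C\ln L$, so $\tilde u\le u/4+C\ln L\le u/2$. There, concavity gives $\psi(u)-\psi(\tilde u)\ge\kappa(u)/2$. Hence
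$$\int_{O\setminus E}f\,\kappa(u)\le\frac{2d\,\kappa(U)}U+2\delta.\tag{14}$$

*Suppose that $\kappa$ is eventually nondecreasing.* It is positive by (2), so (14) gives $f(O)\le C/L$. Applying (13) to $g^I$, with (11) and (12), yields
$$\psi(U)-\psi(v)\le C\psi(n)/L+C\delta=o(\psi(L)).$$
However, $\psi(U)\ge c\,\psi(L)$ by concavity. Also $\psi(v)\le C\kappa(v)\ln v$ and $\psi(U)\ge\kappa(v)\ln(U/v)$, so $\psi(v)=o(\psi(U))$. This is a contradiction.

*Suppose that $\kappa$ is eventually nonincreasing.* If $f(I)\ge1/2$, apply (13) to $g^I$, using (14) and the bound $\psi(n)-\psi(u)\le L\kappa(u)$ on $O\setminus E$. If $f(O)>1/2$, apply (13) to $g^O$, using $\psi(dL)-\psi(U)\le\kappa(U)\ln(d/\varepsilon)$ on $I\setminus E$. In either case,
$$\psi(U)-\psi(v)\le C\kappa(U)+CL\delta.$$
The left side is at least $\kappa(U)\ln(U/v)$, and $U/v\to\infty$. Thus $\psi(U)-\psi(v)\le CL\delta$. But (2) gives $\psi(U)-\psi(v)\ge ce^{-v}=cL^{-\beta}$, which is again a contradiction. □

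**Remark 1** The polylogarithmic bounds do not need an exact projection. Consider only the candidates $g=\mathcal N(\hat x_n,4^{-j}\Delta^2\mathbf I)$ for integers $0\le j\le L$. For each, estimate $\mathrm E_g\sqrt{p_n/g}$ by the median of $\lceil L^2\rceil$ means of $J$ draws from $g$. Sample from the candidate with the largest estimate.

The common factor $\sqrt{Z_n}$ does not affect this choice, and $\sqrt{f_n/g}$ has second moment one under $g$. By the Chebyshev and Hoeffding inequalities, w.p.1 the selected affinity $\int\sqrt{f_ng}$ is eventually within $4/\sqrt J$ of the best. Take $J=\lceil L^\beta\rceil$ with $\beta$ large enough, depending on $d$ and $\alpha$.

If $f_n$ stays bounded, the widest candidate has affinity at least $c$, while a candidate with standard deviation $r$ has affinity at most $Cr^{d/2}$. So $r_n\ge c$, and the proof of Theorem 1 goes through. The bounds (11) survive rounding the width of $g^I$ up to that of a candidate, and $\mathrm{ov}(f,g)\le\int\sqrt{fg}\le\sqrt{2\,\mathrm{ov}(f,g)}$. Hence Proposition 1 applies with $Q$ a power of $L$. Given $\hat x_n$, this version uses polylogarithmically many evaluations of $p_n$ per iteration and never samples from $f_n$.

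### 3.4 The Canonical Rate for the Hellinger Distance

For the Hellinger distance, $g_n$ maximizes $\int\sqrt{p_ng}$. In this case all logarithmic factors can be removed.

**Theorem 3** Suppose that Assumption 1 holds and $\phi(\tau)=2(\tau-\sqrt\tau)$. Then $\mathcal E_n1_{\mathcal M}=O_p(n^{-1/2})$ and $R_n1_{\mathcal M}=O_p(n^{1/2})$.

*Proof.* The proof of Theorem 2 gives $\mathrm{ov}(f_n,g_n)\ge L^{-\beta}$, so (8) and (10) hold with $Q$ a power of $L$. Call iteration $t$ *local* if $\rho_t\le t^{-1/4}(\ln t)^{\beta_0}$. For a large fixed $\beta_0$, the other iterations before time $n$ number $o(n)$ and contribute $o(\sqrt n)$ to $R_n$.

*Part 1: the Gaussian at a local iteration.* Let $n$ be local. The overlap bound and $f_n\le1/Z_n$ give $L^{-\beta}\le C(Lr_n)^d/Z_n$, so $Z_n\le n^{-d/5}$. It follows that
$$\mathrm{sd}_n\big(w^T\nabla^2h(\hat x_n)w\big)\le L^{-1/3}\quad\text{for all }|w|=1.\tag{15}$$
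Otherwise, the expansion in Lemma 3(b) would give $z_n\le CL^{1/3}$ on the set (6), and then $Z_n\ge L^{-\beta}e^{-CL^{2/3}}$.

For $|y|\le n^{-1/5}$, we now have $s_n(\hat x_n+y)\le a_n^2+a_n|y|+L^{-1/3}|y|^2$. With (5), this gives
$$\sqrt{p_n(\hat x_n+y)}\le Ce^{-c|y|^2/a_n^2}+e^{-cL^{2/3}}.$$
Because $n$ is local, the last term and the region $|y|>n^{-1/5}$ contribute $o(a_n^{d/2})$ to $\int\sqrt{p_ng_n}$. Evaluating the remaining Gaussian integral,
$$a_n^{-d/2}\int\sqrt{p_ng_n}\le C\Big(\frac{a_nr_n}{a_n^2+r_n^2}\Big)^{d/2}\exp\Big(-\frac{c|m_n-\hat x_n|^2}{a_n^2+r_n^2}\Big)+o(1).$$
By Lemma 3(a) and comparison with $\mathcal N(\hat x_n,a_n^2\mathbf I)$, the left side is at least $c$. Therefore
$$ca_n\le r_n\le\rho_n\le Ca_n\quad\text{for local }n.\tag{16}$$

*Part 2: the precision at $x^*$.* Define
$$\zeta_t=1+\frac{|h(\hat x_t)-\hat h_t|}{a_t^2}+\frac{|\nabla h(\hat x_t)-\nabla\mu_t(\hat x_t)|}{a_t}+|N_{t+1}|,\qquad\Xi_n=\frac1n\sum_{t<n}\zeta_t^4.$$
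By conditional normality, each moment of $\zeta_t$ and of $\Xi_n$ is bounded uniformly in time. Strong concavity gives $|\hat x_t-x^*|\le Ca_t\zeta_t$.

Let $T$ be the set of local $t\in[n/2,n)$, so that $|T|\ge n/3$. For $t\in T$, (16) gives $|m_t-x^*|\le Cr_t\zeta_t$ and $r_t\ge cn^{-1/4}$. By equivalence of norms in the variable $(x-m_t)/r_t$, every polynomial $q$ of degree at most two satisfies
$$q(x^*)^2+n^{-1/2}|\nabla q(x^*)|^2\le C\zeta_t^4\int q^2g_t.\tag{17}$$

We claim that $\sum_T\int q^2g_t\le2\sum_Tq(X_{t+1})^2$ for all such $q$. Regard both sums as quadratic forms in the coefficients of $q$, in the variable $n^{1/4}(x-m_{t_0})$ with $t_0=\min T$. In this variable, the Gaussians have means of norm at most $L^\beta$ and standard deviations between $c$ and $L^\beta$. So the first form has smallest eigenvalue at least $nL^{-\beta}$.

Each entry of the difference of the two forms is a martingale, which we stop if these nonrandom upper bounds fail. Every fixed moment of its increments is then polylogarithmic. Burkholder's inequality and the Borel-Cantelli lemma make the entry $O(n^{2/3})$. This proves the claim.

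For large $n$ and $t\in T$, we have $X_{t+1}=x_{t+1}\in B(x^*,n^{-1/4}L^\beta)$. Also $\sum_T\zeta_t^{-4}\ge n/(9\Xi_n)$ by the Cauchy-Schwarz inequality. Dividing (17) by $\zeta_t^4$ and summing gives
$$q(x^*)^2+n^{-1/2}|\nabla q(x^*)|^2\le\frac{C\,\Xi_n}n\sum_Tq(x_{t+1})^2.$$
Hence there are weights $\lambda_t$ with $\|\lambda\|_2^2\le C\Xi_n/n$ and $\sum_T\lambda_tq(x_{t+1})=q(x^*)$ for all $q$.

For a fixed design and target point, $s_n$ is at most the prior root mean squared error of any linear predictor. Taylor's theorem therefore gives
$$s_n(x^*)\le\bar\sigma\|\lambda\|_2+C\sqrt n\,\|\lambda\|_2\,(n^{-1/4}L^\beta)^{2+\alpha}\le C\|\lambda\|_2.$$
The same argument applies to each directional derivative. With $b=\Xi_n^{1/2}n^{-1/4}$, we obtain
$$s_n(x^*)\le Cb^2,\qquad\max_{|w|=1}\mathrm{sd}_n\big(w^T\nabla h(x^*)\big)\le Cb.\tag{18}$$

*Part 3: conclusion.* Apply (15) at some $t\in T$. By monotonicity and Hölder continuity, all second derivatives of $h$ have $\mathrm{sd}_n\le CL^{-1/3}$ on $B(x^*,n^{-1/5})$. This ball contains $\hat x_n$ by Theorem 2. Moving (18) from $x^*$ to $\hat x_n$, over a distance at most $Ca_n\zeta_n$, gives
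$$a_n^2\le C\big(b^2+ba_n\zeta_n+L^{-1/3}a_n^2\zeta_n^2\big).$$

If $\zeta_n\le L^{1/7}$, this implies $a_n\le Cb\zeta_n$. Then $\mathcal E_n\le Ca_n^2\zeta_n^2\le C\Xi_n\zeta_n^4n^{-1/2}$. By (16), the same bound holds for $h^*-h(x_{n+1})$ when $n$ is local.

If $\zeta_n>L^{1/7}$, Theorem 2 and (8) bound these quantities by $L^\beta n^{-1/2}\le\zeta_n^{7\beta}n^{-1/2}$.

In both cases they are at most $C\,\Xi_n\zeta_n^\beta n^{-1/2}$. Here $C$ is finite w.p.1 and does not depend on $n$, and $\sup_n\mathrm E[\Xi_n\zeta_n^\beta]<\infty$. Markov's inequality, applied to $\Xi_n\zeta_n^\beta$ and to $\sum_{t\le n}\Xi_t\zeta_t^\beta t^{-1/2}$, completes the proof. □

**Remark 2** The rate for $\mathcal E_n$ cannot be improved when the covariance is positive on $\Theta\times\Theta$, as for Matérn and squared exponential priors. Let $\xi$ be the standardized value of $h$ at a fixed point. Write $h=\xi k+\tilde h$, where $k(x)=\mathrm{Cov}(h(x),\xi)\ge c$ and $\tilde h$ is independent of $\xi$. Given $\tilde h$ and any $n$ adaptive observations, $\xi$ is normal with variance at least $c/n$. Moreover, $h^*$ increases in $\xi$ with slope at least $c$. These constants are nonrandom, so any estimator is within $\varepsilon n^{-1/2}$ of $h^*$ with probability at most $C\varepsilon$.

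## 4 A TWO-PEAK ILLUSTRATION

We now show that (1) is necessary. Let $\Theta=B_1\cup B_2$, where $B_1$ and $B_2$ are closed unit balls whose centers $o_1$ and $o_2$ are at distance 4. Let
$$h(x)=\xi_i-|x-o_i|^2,\qquad x\in B_i,\tag{19}$$
where $\xi_1$, $\xi_2$ and the noise are independent standard normal variables. After a smooth extension of $h$, Assumption 1 holds and $\mathcal M$ has probability one.

The idea is as follows. While the search exploits the higher peak, $Z_n$ shrinks and the GPS mass of the lower peak slowly grows. If (1) fails, this mass stops the Gaussian from exploiting long before it is large enough to make the Gaussian reach the lower peak. The search is then caught between the two tasks.

**Theorem 4** Suppose that Assumption 2 holds and (1) fails. Then, for Problem (19) in any dimension,
$$\limsup_{n\to\infty}\frac{\ln R_n}{\ln n}=1\quad\text{w.p.1.}$$

*Proof.* Case (b) of Assumption 2 holds. If $\kappa$ were eventually nonincreasing, then $\psi(e^u)\le Cu$, contrary to (b). So $\kappa$ is eventually nondecreasing, and for large $u$,
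$$c\ln u\le\psi(u)\le C\kappa(u)\ln u.\tag{20}$$

The two orderings of the peaks are treated alike, so let $\xi_1>\xi_2$ and $o_1=0$. Fix a small rational $\varepsilon>0$. We work on the event that $R_n\le n^{1-3\varepsilon}$ for all large $n$, and derive a contradiction w.p.1. On this event, the number $J_i$ of samples in $B_i$ by time $n$ satisfies $J_1\sim n$. Eventually $\hat h_n$ is the posterior mean of $\xi_1$, and $|\hat h_n-\xi_1|\le n^{-1/3}$.

*Two nearby iterations.* Call $t$ *narrow* if $r_t+|m_t|\le t^{-\varepsilon}$. At any other iteration, $|X_{t+1}|\ge t^{-\varepsilon}$ with conditional probability at least $\Phi(-1)$, and such a draw has regret at least $ct^{-2\varepsilon}$. By (4), all but $o(n)$ of the first $n$ iterations are narrow.

By Theorem 1, $B_2$ is sampled infinitely often. Hence there are arbitrarily large narrow $n$ for which the first $t\ge n$ with $x_{t+1}\in B_2$ satisfies $t\le2n$. Fix such a pair, and keep $L=\ln n$. We have $|X_{t+1}|\ge2$, and eventually $|N_{t+1}|\le(\ln t)^{0.6}$. Thus
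$$r_t+|m_t|\ge L^{-0.6}.\tag{21}$$

For $j\in\{n,t\}$, put $\eta_j=f_j(B_2)$. On $B_1$ we have $p_j(x)=\Phi(-|x|^2\sqrt{1+J_1})$, so
$$\int_{B_1}p_j\asymp n^{-d/4},\qquad f_j(x)\le Cn^{d/4}e^{-n|x|^4/4}\quad(x\in B_1).\tag{22}$$
Let $\bar u=dL/4-0.85\,d\ln L$ and $g^0=\mathcal N(0,L^{-1.8}\mathbf I)$. By (22), $\ln(f_j/g^0)$ is at most $\bar u$ on $B_1$ and at most $L^{1.9}$ on $B_2$. Optimality gives
$$D_\phi(f_j\|g_j)\le(1-\eta_j)\psi(\bar u)+\eta_j\psi(L^{1.9}).\tag{23}$$

*Reaching $B_2$ requires a large mass.* Let $A=B(0,n^{-1/4}L^{0.1})$. By (22), $f_t(A^c)\le\eta_t+L^{-3}$. By (21), either $r_t$ or the distance from $m_t$ to $A$ is at least $L^{-0.6}/4$. In both cases $g_t\le CL^{0.6d}$ on $A$, so $g_t(A)\le Cn^{-d/4}L^{0.7d}$.

Suppose that $\eta_t\le1/2$. By (3) and the condition on $\phi$ at zero,
$$D_\phi(f_t\|g_t)\ge(1-\eta_t-L^{-3})\,\psi(\bar u+0.1\ln L)-C(\eta_t+L^{-3})\ln L.$$
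Monotonicity of $\kappa$ and (20) give
$$\psi(\bar u+0.1\ln L)-\psi(\bar u)\ge\frac{c\,\kappa(\bar u)\ln L}L\ge\frac{c\,\psi(\bar u)}L.$$
Comparing with (23), and using $\ln L\le C\psi(\bar u)\le C\psi(L^{1.9})$, we obtain
$$\eta_t\ge\frac{c\,\psi(\bar u)}{L\,\psi(L^{1.9})}\ge e^{-L^2}.\tag{24}$$
The last inequality uses the polynomial growth of $\phi$. Clearly (24) also holds if $\eta_t>1/2$.

*The mass changes slowly.* On $B_2$ we have $p_t\le e^{-cJ_2}$, so (22) and (24) imply $J_2\le CL^2$. Between times $n$ and $t$, the posterior of $\xi_2$ does not change, and $|\hat h_t-\hat h_n|\le2n^{-1/3}$. Thus, uniformly on $B_2$, $z_t=O(L)$ and $z_t-z_n=O(Ln^{-1/3})$. So $p_n/p_t\to1$ there. With (22), this yields $\eta_n\ge c\,\eta_t$.

*A narrow Gaussian requires a small mass.* Since $n$ is narrow, $g_n(B_2)\le\exp(-n^{2\varepsilon})$. Since $\eta_n\ge ce^{-L^2}$, (3) gives $D_\phi(f_n\|g_n)\ge\eta_n\psi(n^\varepsilon)-C$. By (23),
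$$\eta_n\big[\psi(n^\varepsilon)-\psi(L^{1.9})\big]\le\psi(\bar u)+C.$$
Together with (24) and $\eta_n\ge c\,\eta_t$, this gives $\psi(n^\varepsilon)\le CL\,\psi(L^{1.9})$ for arbitrarily large $n$. That contradicts case (b) at $u=\varepsilon L$.

Since $\varepsilon$ is arbitrary and $R_n=O(n)$, the theorem follows. □

Theorems 2 and 4 together give the test.

**Corollary 1** Suppose that Assumption 2 holds. The $\phi$-GPS algorithm has $R_n\le n^{1/2+o(1)}$ w.p.1 on $\mathcal M$, for every problem satisfying Assumption 1, if and only if (1) holds.

## 5 CONCLUSIONS

We have characterized the regular $\phi$-divergences for which projection onto one spherical Gaussian guarantees the regret exponent $1/2$, on smooth Gaussian process objectives with a unique nondegenerate interior maximizer. The customary KL divergence is not among them. The Hellinger distance is, and it attains the canonical rate. In this setting, multimodality alone does not call for a mixture.

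The results have limits. They are asymptotic in a fixed dimension, with constants that depend on the sample path. Theorem 4 concerns regret on one problem, and does not claim failure for every prior or a slower rate for $\mathcal E_n$. Boundary maximizers, misspecified priors and fast approximations to the posterior are not covered.

## REFERENCES

Guilmeau, T., E. Chouzenoux, and V. Elvira. 2024. "A Divergence-based Condition to Ensure Quantile Improvement in Black-box Global Optimization". arXiv:2402.01277.

Hu, J., M. C. Fu, and S. I. Marcus. 2007. "A Model Reference Adaptive Search Method for Global Optimization". *Operations Research* 55(3):549–568.

Iwazaki, S. 2025. "Improved Regret Bounds for Gaussian Process Upper Confidence Bound in Bayesian Optimization". In *Advances in Neural Information Processing Systems*. arXiv:2506.01393.

Janz, D., D. R. Burt, and J. González. 2020. "Bandit Optimisation of Functions in the Matérn Kernel RKHS". In *International Conference on Artificial Intelligence and Statistics*.

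Knopp, K. 1951. *Theory and Application of Infinite Series*. London: Blackie & Son.

Minka, T. 2005. "Divergence Measures and Message Passing". Technical Report MSR-TR-2005-173, Microsoft Research.

Pardo, L. 2006. *Statistical Inference Based on Divergence Measures*. Boca Raton, Florida: Chapman & Hall/CRC.

Phan, M., Y. Abbasi-Yadkori, and J. Domke. 2019. "Thompson Sampling and Approximate Inference". In *Advances in Neural Information Processing Systems*.

Rubinstein, R. Y., and D. P. Kroese. 2004. *The Cross-Entropy Method*. New York: Springer.

Scarlett, J. 2018. "Tight Regret Bounds for Bayesian Optimization in One Dimension". In *International Conference on Machine Learning*.

Srinivas, N., A. Krause, S. Kakade, and M. Seeger. 2010. "Gaussian Process Optimization in the Bandit Setting: No Regret and Experimental Design". In *International Conference on Machine Learning*.

Steinberg, D. M., R. Oliveira, C. S. Ong, and E. V. Bonilla. 2024. "Variational Search Distributions". arXiv:2409.06142.

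Sun, L., L. J. Hong, and Z. Hu. 2014. "Balancing Exploitation and Exploration in Discrete Optimization via Simulation through a Gaussian Process-based Search". *Operations Research* 62(6):1416–1438.

Sun, W., Z. Hu, and L. J. Hong. 2018. "Gaussian Mixture Model-based Random Search for Continuous Optimization via Simulation". In *Proceedings of the 2018 Winter Simulation Conference*, edited by M. Rabe et al. Piscataway, New Jersey: IEEE.

Takeno, S., and S. Iwazaki. 2026. "On Regret Bounds of Thompson Sampling for Bayesian Optimization". arXiv:2603.09276.

Vakili, S., K. Khezeli, and V. Picheny. 2021. "On Information Gain and Regret Bounds in Gaussian Process Bandits". In *International Conference on Artificial Intelligence and Statistics*.

Wang, X., L. J. Hong, Z. Jiang, and H. Shen. 2025. "Gaussian Process-Based Random Search for Continuous Optimization via Simulation". *Operations Research* 73(1):385–407.
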